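# Characterizing the Local Optima of Canonical Invertible Latent Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A domain counterfactual predicts how a sample would have appeared in another domain. Zhou et al. (2024) estimate it with an invertible latent causal model in which $k$ of the $m$ mechanisms vary. Their canonical form replaces a search over $\binom mk$ intervention sets by a single likelihood maximization. We study the local optima of that maximization. With linear mixing and the correct sparsity, generic low-noise data can produce exponentially many spurious valleys. Our main result is the exact worst-case excess loss of a local optimum. If the true sparsity is $k^*$ and $m\ge k+k^*$, this loss is unbounded for $k\in\{k^*,k^*+1\}$, and for every $k\ge k^*+2$ it equals
$$\frac{k^*}{2}\log\frac{k}{k-k^*-1}.$$
We also determine, to within one domain, how many domains are needed for spurious valleys to appear. Finally, we construct valleys that survive every enlargement of the invertible mixing function.

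## 1 Introduction

Data from several domains are often modeled as a shared mixture of latent causal variables, a few of whose mechanisms change between domains. The invertible latent domain causal model (ILD) of Zhou et al. (2024) uses this structure to answer counterfactual queries. They show that the intervened variables can always be moved to the end of the causal order. Their algorithm therefore fits one *canonical* model by gradient descent, with a user-chosen intervention budget $k$.

The canonical form guarantees that a correct model lies in the search space, but local search may not reach it. In their discussion of limitations, Zhou et al. report that the sparse model sometimes fits worse than the dense one even when it is well specified. They suspect the loss landscape and suggest that a larger model might help. We ask: *how bad can a local optimum of the canonical likelihood be, and what does a spare intervention buy?*

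We answer this exactly for linear mixing and affine latent mechanisms, and we prove a lower bound for arbitrary invertible mixing. Table 1 places the results among earlier work. Let $N$ be the number of domains and $k^*$ the true sparsity. Our contributions are as follows.

- **C1** For $k=k^*<N$, generic low-noise data give at least $2^{\min(N,m-k)-1}-1$ spurious valleys.
- **C2** We compute the worst loss of a local optimum for all $m$, $k^*$ and $k$. Two spare interventions are necessary and sufficient for it to be finite.
- **C3** There are no spurious valleys if $N\le 2k/(k^*+1)$. They can occur once $N\ge 2k/(k^*+1)+1$.
- **C4** With affine latent mechanisms, some spurious valleys persist when the mixing function ranges over all invertible maps.

**Notation.** Domain $d$ has probability $\pi_d>0$, and $\mathbb E_d$ is the corresponding average. We use the same letter for a subspace and for a matrix whose columns form a basis of it. The norm $\|\cdot\|$ is the Frobenius norm. Throughout, $N\ge2$ and $1\le k^*\le k<m$.

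**Table 1.** Guarantees at local optima in the closest work.

| Work | Objective | Guarantee |
|---|---|---|
| Zhou et al. (2024) | Canonical ILD likelihood | None; fitting failures observed |
| Horev et al. (2016) | Stationary subspace analysis | None; restarts used |
| Hauser et al. (2018) | Determinant form of PCA | Local optima are global |
| McRae and Boumal (2024) | Noiseless synchronization | Global with two extra dimensions |
| This paper | Canonical ILD likelihood; stationary subspace analysis | Exact worst-case loss |

## 2 The Canonical ILD Likelihood

### 2.1 Affine Canonical ILD Model

An ILD $(g,\mathcal F)$ generates domain $d$ as $x=g\circ f_d(\epsilon)$, where $\epsilon\sim\mathcal N(0,I_m)$. The mixing function $g$ is invertible. The latent structural causal models (SCMs) $\mathcal F=\{f_d\}$ are invertible and autoregressive. Node $j$ is *intervened* if $[f_d^{-1}]_j$ depends on $d$. The counterfactual from $d$ to $d'$ is $g\circ f_{d'}\circ f_d^{-1}\circ g^{-1}$.

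**Definition 1 (Affine Canonical ILD).** The family $\mathcal F$ is *affine canonical with budget $k$* if $f_d(\epsilon)=F_d\epsilon+b_d$, each $F_d$ is lower triangular with positive diagonal, and the first $m-k$ rows of $(F_d,b_d)$ do not depend on $d$. The class $\mathcal A_k$ consists of these families paired with a mixing function $g(z)=Gz$, $G\in GL_m(\mathbb R)$.

The experiments of Zhou et al. use affine latent SCMs with nonlinear $g$. We return to nonlinear $g$ in Section 3.4.

Let the data be $p_d=\mathcal N(\mu_d,\Sigma_d)$ with $\Sigma_d\succ0$. Up to a constant, the negative log-likelihood is
$$\mathcal L(g,\mathcal F)=\mathbb E_d\,\mathrm{KL}\big(p_d\,\big\|\,\text{law of }g\circ f_d(\epsilon)\big).$$

**Definition 2 (Sparse Data).** A subspace $W$ is *invariant* if $W^\top x$ has the same law in every domain. The data are *$k^*$-sparse* if they have an invariant subspace $W^*$ of dimension $m-k^*$.

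An ILD with affine $g$ and $f_d$ and at most $k^*$ intervened nodes, in any positions, generates $k^*$-sparse data. Indeed, the noise of a non-intervened node is the same affine function of $x$ in every domain.

**Definition 3 (Spurious Valley).** A *spurious valley* is a path component of a set $\{\mathcal L<a\}$ on which the infimum of $\mathcal L$ exceeds its global infimum.

No descent path leads from a spurious valley to a global optimum (cf. Venturi et al., 2019). A *second-order critical point* is a point with zero gradient and positive semidefinite Hessian. Every local minimum is one.

### 2.2 Reduction to Subspaces

Let $\bar\Sigma=\mathbb E_d\Sigma_d+\mathrm{Cov}_d(\mu_d)$ be the pooled covariance. For a subspace $W$ of any dimension, define
$$\Phi(W)=\tfrac12\log\det(W^\top\bar\Sigma W)-\tfrac12\,\mathbb E_d\log\det(W^\top\Sigma_dW).$$
This does not depend on the basis. Let $W_G$ be the span of the first $m-k$ rows of $G^{-1}$. These are the features that the model's counterfactuals leave unchanged.

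**Proposition 1 (Profile Likelihood).** The function $\Phi$ is nonnegative, vanishes exactly on invariant subspaces, and is nondecreasing under inclusion. For each $G$ there is a unique optimal family $\mathcal F(G)$, and $\mathcal L(G,\mathcal F(G))=\Phi(W_G)$. With $\Phi$ restricted to the Grassmannian of $(m-k)$-dimensional subspaces, the following hold.

1. If $(G,\mathcal F)$ is second-order critical for $\mathcal L$, then $\mathcal F=\mathcal F(G)$ and $W_G$ is second-order critical for $\Phi$.
2. If $W_G$ is a local minimum of $\Phi$, then $(G,\mathcal F(G))$ is a local minimum of $\mathcal L$.
3. Each path component of $\{\mathcal L<a\}$ maps onto a component of $\{\Phi<a\}$ with the same infimum, and every component arises this way.

The proof is in Appendix A.1. In particular, the minimum of $\mathcal L$ over $\mathcal A_k$ is zero for $k^*$-sparse data.

## 3 Local Optima of the Canonical Likelihood

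### 3.1 Exponentially Many Valleys at the True Sparsity

We first take the correct budget, $k=k^*$. Consider the data
$$x=(u,y),\qquad u\sim\mathcal N(0,I_{m-k}),\qquad y=B_du+b_d+\sigma\epsilon'\in\mathbb R^k,\tag{1}$$
where $\epsilon'$ is an independent standard Gaussian vector.

**Theorem 1 (Generic Spurious Valleys).** Let $N>k$ and $n=\min\{N,m-k\}$. For almost every $(B_d,b_d)_{d\le N}$ and all sufficiently small $\sigma>0$, some sublevel set of $\mathcal L$ on $\mathcal A_k$ contains at least $2^{n-1}-1$ spurious valleys with disjoint images in the Grassmannian.

The proof is in Appendix A.2. For $k=1$ and $N=m-1$, the canonical form removes a choice among $m$ intervention sets, yet its likelihood has at least $2^{m-2}-1$ spurious valleys.

### 3.2 The Exact Worst-Case Loss

Let $\Lambda(m,k^*,k)$ be the supremum of $\mathcal L$ over local minima in $\mathcal A_k$, taken over all $k^*$-sparse data with any finite number of domains and any weights.

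**Theorem 2 (Worst-Case Local Optimum).** With $r=\min\{k^*,m-k\}$,
$$\Lambda(m,k^*,k)=\begin{cases}+\infty,&k\le k^*+1,\\[4pt]\dfrac r2\log\dfrac{k-k^*+r}{k-k^*-1},&k\ge k^*+2.\end{cases}$$
The value is the same if the supremum is taken over second-order critical points.

The proof is in Appendix A.4. For $m\ge k+k^*$ this is the formula in the abstract, which behaves like $k^*(k^*+1)/(2k)$ as $k\to\infty$. For example, if one mechanism varies, a budget of two can leave an arbitrarily large loss. A budget of three leaves at most $\frac12\log3\approx0.55$ nats, whatever the dimension, the number of domains and the strength of the interventions.

The upper bound needs only approximate invariance.

**Proposition 2 (Robust Upper Bound).** Take any Gaussian domains and any subspace $W^*$ of dimension $m-k^*$. Suppose that $(1-\eta)\bar\Sigma\preceq\Sigma_d\preceq(1+\eta)\bar\Sigma$ as quadratic forms on $W^*$, for some $\eta\ge0$ and all $d$. If
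$$\kappa:=(1-\eta)(k-k^*)-(1+\eta)>0,$$
then every second-order critical point in $\mathcal A_k$ satisfies
$$\mathcal L\le\Phi(W^*)+\frac r2\log\frac{k-k^*+r}{\kappa}.$$

The proof is in Appendix A.3. On $\mathcal A_k$ the likelihood depends on the data only through means and covariances. Proposition 2 therefore also applies to finite samples and to non-Gaussian data with nonsingular covariances. In those cases $\mathcal L$ is the log-likelihood gap to the best dense affine model.

### 3.3 The Number of Domains

The extremal examples for Theorem 2 use more domains as $k$ grows. This is unavoidable.

**Theorem 3 (Threshold for Spurious Valleys).**

(a) If $N\le\frac{2k}{k^*+1}$, then $\mathcal L$ has no spurious valley on $\mathcal A_k$, for any $k^*$-sparse data.

(b) If $N\ge\frac{2k}{k^*+1}+1$ and $m\ge k+k^*$, then some $k^*$-sparse data with $N$ domains give a spurious valley.

The proof is in Appendix A.5. For $m\ge k+k^*$, the threshold is exact whenever $k^*+1$ divides $2k$, which includes $k^*=1$. Otherwise one value of $N$ is undecided.

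The proof of (a) finds a direction along which the model's invariant features change as if independent noise were added to them. Such noise cannot make the domains easier to distinguish.

### 3.4 Arbitrary Invertible Mixing

The other way to overparameterize is to enlarge the class of mixing functions. We allow every Borel bijection, and we even allow $g$ to jump during training.

**Theorem 4 (Valleys for Every Architecture).** Let $k\ge2$ and $m\ge k+k^*$. There are $k^*$-sparse data with $2kk^*+2$ domains, constants $a,b>0$, and a model $(g_0,\mathcal F_0)\in\mathcal A_k$ of loss less than $a$, with the following property.

Let $\mathcal F_t$ be a continuous path of affine canonical families with budget $k$, starting at $\mathcal F_0$. Let $g_t$ be any Borel bijections of $\mathbb R^m$. If $\mathcal L(g_t,\mathcal F_t)<a$ for all $t$, then $\mathcal L(g_t,\mathcal F_t)\ge b$ for all $t$.

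The proof is in Appendix A.6. Zero loss is already attainable in $\mathcal A_k$. Hence every invertible architecture that contains the linear maps has a spurious valley on these data, at any width and depth.

## 4 Related Work

**Causal Representation Learning.** The ILD model, its canonical form and the objective are due to Zhou et al. (2024). Identifiability results for latent variables (Buchholz et al., 2023; Ahuja et al., 2024) and for counterfactuals (Chen and Du, 2025) describe models that fit the data exactly. Our results concern the points at which fitting can stop.

**Stationary Subspace Analysis.** Up to normalization, $\Phi$ is the objective of stationary subspace analysis (von Bünau et al., 2009), so Theorems 1–3 apply to that method as well. Horev et al. (2016) optimize variants of it with restarts, and Király et al. (2012) replace local search by an algebraic method. Hauser et al. (2018) show that a determinant objective for a single covariance has no spurious local optima. We know of no earlier bound on the local optima of $\Phi$.

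**Overparameterized Landscapes.** Several of our techniques come from low-rank semidefinite programming. Mei et al. (2017) bound local optima by averaging the Hessian over random directions. McRae and Boumal (2024) use that method to show that two extra dimensions make noiseless synchronization benign. The same margin appears in Theorem 2, although here spurious optima remain and we compute their worst value. The dimension count in Theorem 3(a) follows the rank reduction of Barvinok (1995) and Pataki (1998), as used by Burer and Monteiro (2005).

Theorem 1 adapts the principle that logarithmic barriers place a critical point in each bounded chamber of an arrangement (Varchenko, 1995). Theorem 3(b) uses an incidence count familiar from linear spaces on complete intersections (Debarre and Manivel, 1998). Theorem 4 uses the Hellinger transform of a statistical experiment (Le Cam, 1986).

## 5 Worked Example

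Take $m=2$, $k=k^*=1$ and two equally likely domains,
$$u=\epsilon_1,\qquad y=\pm(u+t)+\epsilon_2,\qquad t\ne0.$$
If the model treats $y+\lambda u$ as its invariant feature, then
$$\Phi=\tfrac12\log(\lambda^2+2+t^2)-\tfrac14\log(\lambda^4+4).$$
The global minimum is at $\lambda=\infty$, which selects $u$. There is also a strict local minimum at $\lambda=0$. Its loss is $\frac12\log(1+t^2/2)$, which is unbounded in $t$.

The true counterfactual from $+$ to $-$ is $(u,y)\mapsto(u,\,y-2u-2t)$. At the local minimum it is $(u,y)\mapsto(u-y,\,y)$. The model changes the invariant variable and preserves the intervened one.

Now add an independent standard Gaussian coordinate $c$ and take $k=2$, so that Theorem 3(a) applies. Along the features $y+\lambda c$, the loss is $\frac12\log(1+t^2/(2+\lambda^2))$. It decreases to zero as $|\lambda|$ grows.

## 6 Conclusion

The canonical form removes the enumeration of intervention sets, but its likelihood can still have exponentially many valleys. With linear mixing, two spare interventions bound the loss of every local optimum, and $k\ge N(k^*+1)/2$ removes all spurious valleys. Enlarging the mixing function alone cannot guarantee their removal. The error bound of Zhou et al. favors a small budget, and these results quantify the optimization cost of that choice. Appendix B lists the limitations.

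# Appendix

## A Proofs and Auxiliary Results

### A.1 Proof of Proposition 1

Among Gaussians $q$, the average $\mathbb E_d\,\mathrm{KL}(\text{law of }W^\top x\text{ in domain }d\,\|\,q)$ is minimized by matching the pooled mean and covariance. The minimum is $\Phi(W)$. This gives nonnegativity and the zero set. Monotonicity follows from data processing.

Fix $G$ and put $z=G^{-1}x$. By Cholesky factorization, choosing $\mathcal F$ amounts to choosing one Gaussian law for $z_{\le m-k}$ and, in each domain, a linear Gaussian law for $z_{>m-k}$ given $z_{\le m-k}$. By the chain rule for KL, the unique optimum matches each conditional law and the pooled marginal moments. Its loss is $\Phi(W_G)$, and it depends smoothly on $G$.

In the coordinates $f_d^{-1}(z)=A_dz+a_d$, the sharing constraint is linear. Up to terms independent of these coordinates, the loss is
$$\mathbb E_d\Big[\tfrac12\mathbb E_{p_d}\|A_dz+a_d\|^2-\sum_j\log(A_d)_{jj}\Big],$$
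which is strictly convex. So $\mathcal F(G)$ is the only critical point in $\mathcal F$, and the loss does not increase along a segment towards it.

The map $G\mapsto W_G$ is a smooth fiber bundle. Restricting $\mathcal L(G,\mathcal F(G))$ to a local section gives (1). The inequality $\mathcal L(G,\mathcal F)\ge\Phi(W_G)$ gives (2). For (3), the same inequality shows that paths in $\{\mathcal L<a\}$ project into $\{\Phi<a\}$. Conversely, from $(G,\mathcal F)$ we can move to $(G,\mathcal F(G))$ and then lift any path in $\{\Phi<a\}$ that starts at $W_G$. ∎

### A.2 Proof of Theorem 1

For almost all parameters, the $b_d$ affinely span $\mathbb R^k$ and the first rows $\beta_1,\dots,\beta_n$ of $B_1,\dots,B_n$ are linearly independent. Put $J_d=\binom{I}{B_d}$, so that
$$\Sigma_d=J_dJ_d^\top+\sigma^2\,\mathrm{diag}(0,I_k).$$
The condition on the $b_d$ has two consequences. First, $\bar\Sigma$ is positive definite even at $\sigma=0$. Second, the span of the $u$-coordinates is the only invariant subspace of dimension $m-k$.

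**Step 1: Barriers.** Let $D_d(W)=\det(W^\top J_d)$. For orthonormal $W$ and $\sigma\le1$, we have $\det(W^\top\Sigma_dW)=D_d(W)^2+O(\sigma^2)$ uniformly. Hence, wherever some $D_d$ vanishes,
$$\Phi(W)\ge(\min_d\pi_d)\log(1/\sigma)-O(1).$$
Away from these sets, the signs of $D_1D_d$ for $2\le d\le n$ are locally constant and independent of the basis.

**Step 2: Every sign pattern occurs.** For the basis $W=\binom{I}{e_1v^\top}$ with $v\in\mathbb R^{m-k}$, we have $D_d(W)=1+\beta_d\cdot v$, where $\beta_d$ is the first row of $B_d$. By linear independence, each of the $2^{n-1}$ patterns occurs on a nonempty open set of $v$. For each pattern, fix one subspace at which all $N$ determinants are nonzero. At these subspaces, $\Phi$ stays below a constant $a$ as $\sigma\to0$.

For small $\sigma$ the barriers exceed $a$, so the chosen subspaces lie in distinct components of $\{\Phi<a\}$. By compactness, $\Phi$ attains its minimum on each component, since it equals $a$ on the boundary. Only one component contains a zero. Proposition 1(3) completes the proof. ∎

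### A.3 Proof of Proposition 2

We first record an expansion that is also used for Theorems 2 and 3.

**Lemma 1 (Local Expansion).** Let $[C,Y,X]$ have independent columns, where $Y$ has $s$ columns, $X$ has $\ell$ columns, and $C$ may be empty. For $T\in\mathbb R^{\ell\times s}$, put $W(T)=[C,\,Y+XT]$. Given $\Sigma\succ0$, let
$$\begin{pmatrix}S&R^\top\\R&K\end{pmatrix}$$
be the conditional covariance of $(Y^\top x,X^\top x)$ given $C^\top x$ under $\mathcal N(0,\Sigma)$. Put $H(T)=R^\top T+T^\top R$. Then
$$\log\det\big(W(T)^\top\Sigma W(T)\big)=\log\det(C^\top\Sigma C)+\log\det\big(S+H(T)+T^\top KT\big).\tag{2}$$
The linear term of (2) in $T$ is $\operatorname{tr}(S^{-1}H(T))$. The quadratic term is
$$Q_\Sigma(T)=\operatorname{tr}(S^{-1}T^\top KT)-\operatorname{tr}(S^{-1}R^\top TS^{-1}T^\top R)-\operatorname{tr}\big((S^{-1}R^\top T)^2\big).\tag{3}$$
If $T$ has independent standard Gaussian entries, then
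$$\mathbb E_TQ_\Sigma=\operatorname{tr}(S^{-1})\operatorname{tr}(K-RS^{-1}R^\top)-\|RS^{-1}\|^2.\tag{4}$$

*Proof.* Equation (2) is the Schur determinant formula. Equation (3) follows from $\log\det(I+M)=\operatorname{tr}M-\frac12\operatorname{tr}M^2+O(\|M\|^3)$. For (4), use $\mathbb E[T^\top KT]=(\operatorname{tr}K)I$, $\mathbb E[TS^{-1}T^\top]=(\operatorname{tr}S^{-1})I$ and $\mathbb E\operatorname{tr}((AT)^2)=\|A\|^2$. ∎

*Proof of Proposition 2.* By Proposition 1, it suffices to bound $\Phi$ at a second-order critical subspace $W$.

**Step 1: Coordinates.** Let $C$ be a basis of $W\cap W^*$. Extend it to bases $[C,Y]$ of $W$ and $[C,X]$ of $W^*$. Counting dimensions gives
$$s\le r,\qquad \ell=k-k^*+s.$$
If $s=0$, then $\Phi(W)\le\Phi(W^*)$ and we are done. Assume $s\ge1$.

Apply Lemma 1 to each $\Sigma_d$ and to $\bar\Sigma$, marking the blocks with a subscript $d$ or a bar. Change the bases $Y$ and $X$ so that $\bar S=I_s$ and $\bar K=I_\ell$. Schur complements are monotone and homogeneous, so
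$$(1-\eta)I\preceq K_d\preceq(1+\eta)I.$$

**Step 2: The averaged Hessian.** By (4), $\mathbb E_TQ_{\bar\Sigma}\le s\ell$.

The matrix $K_d-R_dS_d^{-1}R_d^\top$ is positive semidefinite. Its quadratic form agrees with that of $K_d$ on $\ker R_d^\top$, which has dimension at least $\ell-s=k-k^*$. Its trace is therefore at least $(1-\eta)(k-k^*)$.

Also $R_dS_d^{-1}R_d^\top\preceq(1+\eta)I$, so $R_dS_d^{-1/2}$ has squared operator norm at most $1+\eta$. This gives $\|R_dS_d^{-1}\|^2\le(1+\eta)\operatorname{tr}S_d^{-1}$. Substituting both estimates in (4),
$$\mathbb E_TQ_{\Sigma_d}\ge\kappa\operatorname{tr}S_d^{-1}.$$
Second-order criticality gives $Q_{\bar\Sigma}(T)\ge\mathbb E_dQ_{\Sigma_d}(T)$ for all $T$. Hence $\mathbb E_d\operatorname{tr}S_d^{-1}\le s\ell/\kappa$.

**Step 3: From traces to the loss.** By (2) at $T=0$, monotonicity of $\Phi$ and concavity of the logarithm,
$$\Phi(W)=\Phi(C)+\tfrac12\mathbb E_d\log\det S_d^{-1}\le\Phi(W^*)+\frac s2\log\frac{k-k^*+s}{\kappa}.$$
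Since $k-k^*>\kappa$, the last term increases with $s$. The bound follows from $s\le r$. ∎

### A.4 Proof of Theorem 2

The upper bound is Proposition 2 with $\eta=0$ and $\Phi(W^*)=0$. We construct matching local minima.

**Step 1: The data.** Let $\ell=k-k^*+r$. Split $x=(c,u,y,v)$ into blocks of dimensions $m-k-r$, $\ell$, $r$ and $k^*-r$. A domain is a triple $(U,\xi,\zeta)$ drawn uniformly, where

- the columns of $U\in\mathbb R^{\ell\times r}$ are distinct coordinate vectors, each multiplied by a sign;
- $\xi\in\{\pm1\}^r$ and $\zeta\in\{\pm1\}^{k^*-r}$.

Fix $\tau>1$ and $0<\rho<1$. Let $c,u,\epsilon',\epsilon''$ be independent standard Gaussian vectors, and set
$$y=\rho U^\top u+\sqrt{1-\rho^2}\,\epsilon'+\sqrt{\tau-1}\,\xi,\qquad v=\epsilon''+\sqrt\tau\,\zeta.$$
Only the $k^*$ mechanisms of $(y,v)$ vary. Within each domain, both $(c,y)$ and $(u,v)$ have identity covariance. The pooled covariance is $\bar\Sigma=\mathrm{diag}(I,I,\tau I,(1+\tau)I)$. So the span $W_0$ of the $(c,y)$-coordinates has
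$$\Phi(W_0)=\frac r2\log\tau.$$

**Step 2: The Hessian.** Apply Lemma 1 with $C$ empty, $Y$ the $(c,y)$-coordinates and $X$ the $(u,v)$-coordinates. Then $T\mapsto W(T)$ is a chart around $W_0$, and $T$ has blocks $T_{uc},T_{uy},T_{vc},T_{vy}$.

The only nonzero block of $R_d$ is $\rho U$, in position $(u,y)$. Since $\mathbb EU=0$, the linear term of $\Phi$ vanishes. The entries of $U$ are uncorrelated with variance $1/\ell$, so
$$\mathbb E\,UU^\top=\frac r\ell I,\qquad\mathbb E\operatorname{tr}\big((U^\top T_{uy})^2\big)=\frac1\ell\|T_{uy}\|^2.$$
By (3), the quadratic term of $2\Phi$ is
$$\frac{\rho^2r}{\ell}\|T_{uc}\|^2+\Big(\frac1\tau-1+\frac{\rho^2(r+1)}{\ell}\Big)\|T_{uy}\|^2+\tau\|T_{vc}\|^2+\frac1\tau\|T_{vy}\|^2.$$

**Step 3: Choice of parameters.** Suppose that
$$\frac1\tau>1-\frac{r+1}{\ell}=\frac{k-k^*-1}{k-k^*+r}.$$
Then the quadratic term is positive definite for $\rho$ close to $1$, and $W_0$ is a strict local minimum. If $k\le k^*+1$, every $\tau>1$ is allowed. Otherwise $\tau$ can approach $(k-k^*+r)/(k-k^*-1)$. Proposition 1(2) completes the proof. ∎

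**Remark.** When $m\ge k+k^*$, the block $v$ is absent. The true counterfactuals then change only $y$, while those of the local minimum leave $y$ fixed. For every sample, the counterfactual error is at least that of returning the input unchanged.

### A.5 Proof of Theorem 3

**Part (a).** Take a component of $\{\Phi<a\}$. As in A.2, $\Phi$ attains its minimum there. Among the minimizers, choose $W$ with the smallest $s=\dim W-\dim(W\cap W^*)$. Suppose that $\Phi(W)>0$, so that $1\le s\le k^*$.

Use the coordinates of A.3, with $X$ chosen so that $X^\top\bar\Sigma C=0$. Because $W^*$ is invariant, we have $\Phi(C)=0$, $K_d=\bar K=I$ and $X^\top\Sigma_dC=0$. Thus $R_d=X^\top\Sigma_dY$. The mean of $X^\top x$ does not depend on $d$, so $\bar R=\mathbb E_dR_d$. Finally, concavity and monotonicity of the Schur complement give $\mathbb E_dS_d\preceq\bar S=I$.

Consider the linear map $T\mapsto(H_d(T))_{d\le N}$. Its domain has dimension $s\ell$, and its target has dimension $Ns(s+1)/2$. The first number is at least the second, because $N\ge2$ and $s\le k^*$ imply
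$$\ell-\frac{N(s+1)}2\ \ge\ k-\frac{N(k^*+1)}2\ \ge\ 0.$$
Since $W$ is critical,
$$\mathbb E_d\operatorname{tr}\big((I-S_d^{-1})H_d(T)\big)=0\quad\text{for all }T.$$
This relation is nontrivial, since $S_d=I$ for all $d$ would give $\Phi(W)=0$. The map is therefore not surjective, and by the dimension count it is not injective.

Take $T\ne0$ in its kernel and put $P=T^\top T$. By (2), for $t\ge0$,
$$2\Phi\big(W(\sqrt t\,T)\big)=\log\det(I+tP)-\mathbb E_d\log\det(S_d+tP).$$
The derivative in $t$ is $\operatorname{tr}\big(P[(I+tP)^{-1}-\mathbb E_d(S_d+tP)^{-1}]\big)$. It is nonpositive, because operator convexity of inversion gives
$$\mathbb E_d(S_d+tP)^{-1}\succeq(\mathbb E_dS_d+tP)^{-1}\succeq(I+tP)^{-1}.$$
As $t\to\infty$, the subspace converges to $C+Y(\ker T)+X(\operatorname{im}T)$. This limit lies in the same component and is again a minimizer. Its value of $s$ is smaller by $\operatorname{rank}T$, a contradiction. So every component contains a zero of $\Phi$, and Proposition 1(3) gives (a).

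**Part (b).** Write $s=k^*$ and $n=N-1$, so that $k\le n(s+1)/2$.

*Step 1: An injective system.* We claim that for almost all $R_2,\dots,R_N\in\mathbb R^{k\times s}$, the equations $R_d^\top T+T^\top R_d=0$ force $T=0$.

Suppose $T$ has rank $h\ge1$. The image of $R\mapsto R^\top T+T^\top R$ consists of the symmetric forms that vanish on $\ker T\times\ker T$. It has dimension $h(2s-h+1)/2$. The unit-norm $k\times s$ matrices of rank $h$ form a manifold of dimension $h(k+s-h)-1$. The tuples $(R_d)$ that admit a solution of rank $h$ therefore form a null set, provided
$$k+s-h\le\frac{n(s+1)}2+\frac{n(s-h)}2.$$
This holds when $n\ge2$. When $n=1$, the inequalities $s\le k\le(s+1)/2$ force $s=h=k=1$, and it holds again. Fix a tuple as in the claim, scale it so that $\|R_d\|<1$, and put $R_1=0$.

*Step 2: An isolated zero.* Split $x=(c,y,u)$ into blocks of dimensions $m-k-s$, $s$ and $k$. Let each domain be centered, with identity covariance except that $\mathrm{Cov}(u,y)=R_d$. The span $W_0$ of the $(c,y)$-coordinates is invariant.

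In the chart $T=[T_c,T_y]$ around $W_0$, the matrices $W(T)^\top\Sigma_dW(T)$ agree across domains exactly when
$$R_d^\top T_c=0,\qquad R_d^\top T_y+T_y^\top R_d=0\qquad\text{for all }d.$$
Step 1 gives $T_y=0$. Applied to $we_1^\top$ for each column $w$ of $T_c$, it also gives $T_c=0$. So $\Phi\ge2a$ on the sphere $\|T\|=1$, for some $a>0$.

*Step 3: Perturbation.* Shift the mean of $y_1$ in domain $1$ by a small nonzero amount. The data remain $k^*$-sparse, since $(c,u)$ is invariant. By continuity, $\Phi(W_0)<a$ and $\Phi>a$ on the sphere. The covariances still exclude every zero in the ball $\|T\|\le1$ other than $W_0$, and the means now exclude $W_0$. The component of $W_0$ in $\{\Phi<a\}$ thus has positive infimum, and Proposition 1(3) gives (b). ∎

### A.6 Proof of Theorem 4

Order the coordinates as $(c,y,u)$, with dimensions $m-k-k^*$, $k^*$ and $k$. Below, $i$ ranges over the $u$-coordinates and $j$ over the $y$-coordinates. Fix $i_1\ne i_2$ and $j_1$. Put
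$$\Delta_{ij}=e_ie_j^\top+e_je_i^\top,\qquad P_{ij}=\Delta_{ij}^2=e_ie_i^\top+e_je_j^\top.$$
For $\delta\ge0$, the family $p^\delta$ consists of the equally weighted domains
$$p_1=\mathcal N(0,I),\qquad p_2=\mathcal N(\delta e_{j_1},I),\qquad p_{(i,j,\pm)}=\mathcal N\big(0,I\pm\tfrac12\Delta_{ij}\big).$$
It is $k^*$-sparse, since $(c,u)$ is invariant.

The *Hellinger transform* of a family $q=(q_d)$ is $\mathsf H_q(\alpha)=\int\prod_dq_d^{\alpha_d}$, where $\alpha$ lies in the probability simplex and densities are taken with respect to any dominating measure. It is unchanged when one Borel bijection is applied to all domains. By Hölder's inequality,
$$|\mathsf H_p(\alpha)-\mathsf H_q(\alpha)|\le\sum_{d:\,\alpha_d>0}\|p_d-q_d\|_{L^1}^{\alpha_d}.\tag{5}$$

**Lemma 2 (Rigidity).** Let $q_d=\mathcal N(\nu_d,\Omega_d^{-1})$ with $q_1=\mathcal N(0,I)$. If $\mathsf H_q=\mathsf H_{p^\delta}$, then $q$ is the image of $p^\delta$ under an orthogonal map.

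*Proof.* Gaussian integration gives
$$-2\log\mathsf H_q(\alpha)=\log\det\Big(\sum_d\alpha_d\Omega_d\Big)-\sum_d\alpha_d\log\det\Omega_d+M_q(\alpha),$$
where $M_q(\alpha)=\min_x\sum_d\alpha_d(x-\nu_d)^\top\Omega_d(x-\nu_d)$ is rational in $\alpha$.

*Step 1: Spectra.* Along any segment in the simplex, the logarithm of
$$\det\Big(\sum_d\alpha_d\Omega_d\Big)\Big/\det\Big(\sum_d\alpha_d\Sigma_d^{-1}\Big)$$
is therefore a rational function. A nonconstant rational function has a logarithmic derivative with a nonzero residue, whereas the derivative of a rational function has none. So the ratio is constant, and it equals $1$ at the first vertex. The two determinants are homogeneous polynomials, so they agree for all real $\alpha$. It follows that $M_q=M_{p^\delta}$ as well.

Since $(I\pm\frac12\Delta_{ij})^{-1}=I+\frac13P_{ij}\mp\frac23\Delta_{ij}$, the span $\mathcal V$ of the matrices $\Sigma_d^{-1}-I$ is the span of all $P_{ij}$ and $\Delta_{ij}$. Because $\Omega_1=\Sigma_1=I$, the determinant identity shows that
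$$\phi(\Sigma_d^{-1}-I)=\Omega_d-I$$
extends to a linear map on $\mathcal V$ that preserves characteristic polynomials. The extension is well defined because a symmetric matrix with zero spectrum is zero.

*Step 2: Covariances.* Since $k\ge2$, some diagonal $D\in\mathcal V$ has distinct positive entries on the $(y,u)$-coordinates. After an orthogonal transformation of $q$, we may assume $\phi(D)=D$.

For $E\in\mathcal V$, differentiating $\operatorname{tr}(D+tE)^{n+1}$ at $t=0$ gives $\operatorname{tr}(D^n\phi(E))=\operatorname{tr}(D^nE)$ for all $n\ge1$. So $\phi(E)$ and $E$ have the same diagonal entries on the $(y,u)$-coordinates. They also have the same Frobenius norm, which forces $\phi(P_{ij})=P_{ij}$.

The matrices $P_{ij}\pm\phi(\Delta_{ij})$ are positive semidefinite. Hence $\phi(\Delta_{ij})$ is supported on rows and columns $i,j$. Its diagonal is zero, so it equals $\chi_{ij}\Delta_{ij}$ with $\chi_{ij}=\pm1$. The matrix $\sum_{i,j}\Delta_{ij}$ has rank two, so the sign matrix $(\chi_{ij})$ has rank one. Changing the signs of coordinates now makes $\phi$ the identity. Thus $\Omega_d=\Sigma_d^{-1}$ for all $d$.

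*Step 3: Means.* The function $M_q$ vanishes on the edge from vertex $1$ to vertex $d$ exactly when $\nu_d=0$. Hence $\nu_d=0$ for $d\ne2$. The derivative of $M_q$ at vertex $2$ towards vertex $d$ is then $\nu_2^\top\Sigma_d^{-1}\nu_2$. Comparing with $p^\delta$ gives
$$\|\nu_2\|^2=\nu_2^\top P_{i_1j_1}\nu_2=\nu_2^\top P_{i_2j_1}\nu_2=\delta^2.$$
So $\nu_2=\pm\delta e_{j_1}$, and applying $-I$ if necessary finishes the proof. ∎

*Proof of Theorem 4.* For an affine canonical family $\mathcal F$, let $q_d$ be the law of $f_1^{-1}\circ f_d(\epsilon)$. Then $q_1=\mathcal N(0,I)$, the first $m-k$ coordinates are invariant, and the model's domains are the images of the $q_d$ under $g\circ f_1$.

**Step 1: A statistic that separates the exact fits.** Let $\iota(q)$ be the largest eigenvalue of the leading $(m-k)\times(m-k)$ block of
$$4\sum_{i\in\{i_1,i_2\}}\big(\mathrm{Cov}(q_{(i,j_1,+)})-I\big)^2.$$
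It is continuous in $\mathcal F$ and does not involve $g$.

Suppose $q$ is an orthogonal image of $p^\delta$ whose first $m-k$ coordinates are invariant. Those coordinates pull back to an invariant subspace $W$ of $p^\delta$, and
$$\iota(q)=\max_{w\in W,\ \|w\|=1}\big(w_{i_1}^2+w_{i_2}^2+2w_{j_1}^2\big).$$
Invariance gives $w_iw_j=0$ for all $w\in W$ and all $i,j$. A subspace contained in a union of two subspaces lies in one of them. So there are two cases:

- $W$ is the span of the $(c,y)$-coordinates. This requires $\delta=0$, and gives $\iota=2$.
- $W$ lies in the span of the $(c,u)$-coordinates. This gives $\iota\le1$.

**Step 2: Compactness.** Let $\delta_n\to\delta$. Take models with arbitrary Borel bijections $g_n$ whose losses on $p^{\delta_n}$ tend to zero, and let $q^n$ be their normalized latent families. By Pinsker's inequality and (5), $\mathsf H_{q^n}\to\mathsf H_{p^\delta}$ pointwise.

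If $\omega_1,\dots,\omega_m$ are the eigenvalues of $\Omega_d$, then
$$\int\sqrt{q_1q_d}=\prod_{l=1}^m\Big(\frac{2\sqrt{\omega_l}}{1+\omega_l}\Big)^{1/2}\exp\Big(-\tfrac14\nu_d^\top(I+\Omega_d^{-1})^{-1}\nu_d\Big).$$
Along the sequence this is bounded away from zero. So the eigenvalues stay in a compact subset of $(0,\infty)$ and the means stay bounded. A subsequence of $q^n$ converges to a nondegenerate Gaussian family whose first $m-k$ coordinates are invariant. By Lemma 2, the limit falls under Step 1.

**Step 3: The barrier.** Steps 1 and 2 with limit $\delta=0$ give constants $a,\delta_0>0$ such that, for all $\delta\le\delta_0$, every model with $\iota=3/2$ has loss at least $a$. Fix $0<\delta\le\delta_0$ with $\pi_2\delta^2/2<a$. The same steps with this $\delta$ give $b>0$ such that every model with $\iota\ge3/2$ has loss at least $b$.

Let $g_0$ be the identity, and let $\mathcal F_0$ consist of the Cholesky factors of the covariances of $p^0$, with zero biases. This model is canonical and has $\iota=2$. Its loss on $p^\delta$ is $\pi_2\delta^2/2<a$. Along any path with loss below $a$, the continuous function $\iota$ never equals $3/2$. It therefore stays above $3/2$, and the loss stays at least $b$. ∎

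## B Limitations

Theorems 1–3 concern linear mixing. Theorem 4 allows any invertible mixing, but it keeps the latent SCMs affine, requires $k\ge2$, and does not give explicit constants. It does not cover non-invertible decoders such as VAEs.

Theorem 3 leaves one value of $N$ open when $k^*+1$ does not divide $2k$. Part (a) excludes spurious valleys, but not flat local minima from which a nonincreasing path escapes.

We do not estimate how often gradient descent reaches the bad optima, and we report no experiments. Finally, Theorem 2 bounds the loss in likelihood. As the remark in A.4 shows, a local optimum with small loss can still give poor counterfactuals.
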